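# Sub-Gaussian leave-one-out bounds for voting combinations of stable classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ensembles whose members are trained on random subsamples of size $r$ of a training set of size $\ell$, by a method with uniform stability $\beta$. Such an ensemble has stability $\gamma=r\beta/\ell$. At margin $\delta$ and confidence $1-\eta$, the best known bound on its generalization error contains a term of order $(\gamma/\delta)\ln(1/\eta)$, which cannot be improved for general stable algorithms. We show that for ensembles with $r\le\ell/2$ this term can be replaced by $(\gamma/\delta)\sqrt{\ln(1/\eta)}$, with no further assumption on the base machine. About $(\ell/r)\ln(1/\eta)$ machines suffice. When the leave-one-out error is small, the dependence on $\gamma/\delta$ becomes quadratic. We also prove lower bounds which determine the worst case at high confidence, for every $r$, up to a factor $\ln\ell$.

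**Keywords:** Bagging, Leave-One-Out Error, Stability, Concentration Inequalities

## 1. Introduction

A common explanation for the success of bagging (Breiman, 1996) is that averaging makes a learning machine more stable. Evgeniou, Pontil and Elisseeff (2004) turned this explanation into a theorem. They showed that the average of a $\beta$-stable machine over all subsamples of size $r$ has stability $\gamma=r\beta/\ell$, and then applied the bound of Bousquet and Elisseeff (2002). Writing $q=\ln(e/\eta)$, their Theorem 5.2 says that with probability $1-\eta$ the misclassification error exceeds the leave-one-out error at margin $\delta$ by at most $\gamma$ plus a term of order

$$
\frac{\gamma}{\delta}\sqrt{\ell q}+\sqrt{\frac q\ell}.
$$

The theory of stability has since advanced considerably. Feldman and Vondrák (2018, 2019) and Bousquet et al. (2020) replaced the factor $\sqrt\ell$ by logarithms, and Nguyen-Cung and Nguyen (2026a) removed the last factor $\ln\ell$. For ensembles their theorem gives a deviation of order

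$$
\frac{\gamma}{\delta}\,q+\sqrt{\frac q\ell}. \tag{1}
$$

To our knowledge this is the best available bound in the present setting. For general uniformly stable algorithms the linear dependence on $q$ is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b).

There is also work specific to bagging. Elisseeff et al. (2005) treat finite ensembles as randomized algorithms, using bounded differences, so the factor $\sqrt\ell$ remains. Cornec (2010) gives exponential inequalities for cross-validation estimates of subsampled ensembles. Soloff et al. (2024) prove that bagging any bounded machine is stable in an average sense, and Yang et al. (2026) derive risk bounds in expectation for bootstrap ensembles.

In this paper we show that subsampling gives more than uniform stability. For $r\le\ell/2$ the deviation is at most of order

$$
\left(\frac{\gamma}{\delta}+\frac1{\sqrt\ell}\right)\sqrt q. \tag{2}
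$$

For example, let $\gamma/\delta=\ell^{-1/2}$ and consider a deviation of fixed size. The original theorem gives no bound that vanishes with $\ell$. By (1) the deviation has probability at most $e^{-c\sqrt\ell}$. By (2) it has probability at most $e^{-c\ell}$, as it would with an independent test set of size $\ell$. The bound also holds for finite ensembles, a case left open by Evgeniou et al. (2004), as soon as each training point belongs on average to $q$ subsamples.

The reason for the gain is that deleting $m$ random training points moves an ensemble by about $\gamma\sqrt m$, whereas a general $\gamma$-stable machine can move by $\gamma m$. Our proof combines this observation with several known ideas. The absence of drift under deletions is the reverse martingale property of U-statistics (Berk, 1966). Comparing a cross-validation estimate with an average of hold-out estimates is due to Blum et al. (1999). Conditioning on the bad event and bounding a relative entropy is the method of Marton (1986). Decompositions over geometric scales appear in Feldman and Vondrák (2019) and Bousquet et al. (2020), and were combined with information measures by Asadi et al. (2018).

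Section 2 fixes the notation. Section 3 states and proves the upper bounds, apart from one stability estimate, which is the subject of Section 4. Section 5 gives the lower bounds and compares ensembles with single machines.

## 2. Background and Notations

The training points $z_i=(\mathbf x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i\in[\ell]=\{1,\dots,\ell\}$, are independent with a common law $P$, and $\mathcal X\subset\mathbb R^n$. For $B\subset[\ell]$ we write $f_B:\mathcal X\to\mathbb R$ for the machine trained on $(z_i)_{i\in B}$. The base method is deterministic, measurable, and independent of the order of its training points. Its outputs need not be bounded.

**Definition (Uniform Stability).** The base method is $\beta$-stable at size $r$ if, for all data, all $B$ with $|B|=r$, all $i\in B$ and all $\mathbf x$,

$$
|f_B(\mathbf x)-f_{B\setminus\{i\}}(\mathbf x)|\le\beta .
$$

We assume this throughout, with $\beta>0$. Exchanging one element of $B$ for another then changes $f_B(\mathbf x)$ by at most $2\beta$.

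### 2.1. SUBSAMPLED ENSEMBLES

Let $B_1,\dots,B_T$ be independent uniform $r$-subsets of $[\ell]$, independent of the data. The ensemble, and the ensemble with point $i$ removed, are

$$
F=\frac1T\sum_{t=1}^T f_{B_t},\qquad F^i=\frac1T\sum_{t=1}^T f_{B_t\setminus\{i\}} .
$$

We allow $T=\infty$, with $1/T=0$. In that case the averages are over all $r$-subsets, and we also write $\hat F$ and $\hat F^i$.

### 2.2. LEAVE-ONE-OUT ERROR

The generalization error is $R(F)=P\{yF(\mathbf x)\le0\}$, so ties count as errors. With the soft margin loss $\varphi(t)=\min\{1,(1-t)_+\}$, the det-leave-one-out error of Evgeniou et al. (2004) is

$$
\mathrm{DLoo}_\delta(F)=\frac1\ell\sum_{i=1}^\ell\varphi\!\left(\frac{y_iF^i(\mathbf x_i)}{\delta}\right).
$$

*Table I. Notation.*

| Symbol | Meaning |
|---|---|
| $p=r/\ell$ | Subsampling fraction |
| $\gamma=p\beta$ | Stability of $\hat F$ |
| $\delta>0$ | Margin parameter |
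| $q=\ln(e/\eta)$ | Confidence parameter, for $0<\eta<1$ |
| $\mathrm{KL}$ | Relative entropy |
| $K,\ c$ | Positive absolute constants, which may change from line to line |

## 3. Leave-One-Out Bounds for Ensembles

We first recall the two results that we improve. The first is Theorem 5.2 of Evgeniou et al. (2004), in our notation.

**THEOREM 3.1.** *If the base method is $\beta$-stable at sizes $r-1$ and $r$, then with probability at least $1-\eta$,*

$$
R(\hat F)\le \mathrm{DLoo}_\delta(\hat F)+\gamma+\left(\frac{2\ell\gamma}{\delta}+1\right)\sqrt{\frac{\ln(1/\eta)}{2\ell}} .
$$

The second is Corollary 1 of Nguyen-Cung and Nguyen (2026a).

**THEOREM 3.2.** *Suppose that the loss of an algorithm lies in $[0,1]$ and changes by at most $\gamma'$, at every test point, when one training point is replaced. Then with probability at least $1-\eta$ its expected and empirical losses differ by at most $K(\gamma' q+\sqrt{q/\ell})$.*

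For $\hat F$ and the loss $\varphi(y\hat F(\mathbf x)/\delta)$ we can take $\gamma'=2\gamma/\delta$. The empirical loss is within $\gamma/\delta$ of $\mathrm{DLoo}_\delta(\hat F)$, and (1) follows.

Our main result is the following.

**THEOREM 3.3.** *Let $1\le r<\ell$ and $\ell/r\le T\le\infty$. For any given $\delta>0$, with probability at least $1-\eta$ over the training set and the subsamples,*

$$
R(F)\le \mathrm{DLoo}_\delta(F)+K\left(\frac\gamma\delta\sqrt q+\sqrt{\frac q{\ell-r}}+\frac\gamma\delta\,\frac{q}{\sqrt{pT}}\right). \tag{3}
$$

We prove it in a form which improves when the leave-one-out error is small.

**THEOREM 3.4.** *In the setting of Theorem 3.3, fix $a\in(0,1]$ and put*

$$
\Lambda=\ln\frac ea,\qquad \varepsilon=q\left[\frac{\gamma^2\Lambda}{\delta^2}\left(1+\frac{q\Lambda^2}{pT}\right)+\frac1{\ell-r}\right].
$$

*With probability at least $1-\eta$, either $\mathrm{DLoo}_\delta(F)>a$ or*

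$$
R(F)\le \mathrm{DLoo}_\delta(F)+K\left(\sqrt{a\varepsilon}+\varepsilon\right). \tag{4}
$$

Theorem 3.3 is the case $a=1$, since (3) is trivial when $\varepsilon>1$.

The proof uses a construction and three lemmas. Generate $B_t$ as the first $r$ elements of a uniformly random ordering $\rho_t$ of $[\ell]$. For $H\subset[\ell]$ with $|H|\le\ell-r$, let $B_t(H)$ consist of the first $r$ elements of $\rho_t$ that are not in $H$, and set

$$
F_H=\frac1T\sum_{t=1}^T f_{B_t(H)} .
$$

Let $\hat F_H$ be the average of $f_B$ over all $r$-subsets $B$ of $[\ell]\setminus H$. When $T=\infty$ there are no orderings and $F_H=\hat F_H$. These machines are used only in the analysis.

Let $\pi$ be a uniform permutation of $[\ell]$ and let $z_0=(\mathbf x_0,y_0)$ have law $P$. Under the underlying measure $\mathbb P$, the data, the orderings, $\pi$ and $z_0$ are independent. Put

$$
I=\pi_1,\qquad H_m=\{\pi_1,\dots,\pi_m\},\qquad M=\min\{\ell-r,\lfloor\ell/2\rfloor\}\ge\frac{\ell-r}2 .
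$$

For $1\le m\le M$ define the normalized margins at a test point and at a training point:

$$
X^0=\frac{y_0F(\mathbf x_0)}\delta,\quad X^0_m=\frac{y_0F_{H_m}(\mathbf x_0)}\delta,\qquad X^1=\frac{y_IF^I(\mathbf x_I)}\delta,\quad X^1_m=\frac{y_IF_{H_m}(\mathbf x_I)}\delta .
$$

Finally, let $\mathcal E$ be any event determined by the data and the orderings, with $\mathbb P(\mathcal E)\ge\eta$, and let $\nu=\mathbb P(\,\cdot\mid\mathcal E)$. Then $\nu\le e^q\,\mathbb P$. Under $\nu$ the pair $(\pi,z_0)$ keeps its law and remains independent of the data and the orderings.

The first lemma says that, even on $\mathcal E$, a point of a large hold-out set looks like a test point.

**LEMMA 3.1.** *Under $\nu$, the relative entropy of the law of $(X^1_m,\dots,X^1_M)$ with respect to the law of $(X^0_m,\dots,X^0_M)$ is at most $q/m$.*

*Proof.* Let $V$ consist of the orderings and the pairs $(\pi_j,z_{\pi_j})$ for $j>m$. It determines $F_{H_m},\dots,F_{H_M}$. The two vectors are therefore the images of $(V,z_{\pi_1})$ and $(V,z_0)$ under the same map.

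Under $\mathbb P$, the conditional law of $(z_{\pi_1},\dots,z_{\pi_m})$ given $V$ is $P^m$. Let $\nu_V$ be its conditional law under $\nu$, with marginals $\nu_{V,1},\dots,\nu_{V,m}$. The chain rule, and superadditivity of relative entropy with respect to a product measure, give

$$
q\ge \mathrm{KL}(\nu\,\|\,\mathbb P)\ge \mathbb E_\nu\,\mathrm{KL}(\nu_V\|P^m)\ge\sum_{j=1}^m\mathbb E_\nu\,\mathrm{KL}(\nu_{V,j}\|P).
$$

Permuting $\pi_1,\dots,\pi_m$ changes neither $\nu$ nor $V$, so the $m$ terms are equal. The first is the relative entropy of $(V,z_{\pi_1})$ with respect to $(V,z_0)$. The data processing inequality concludes the proof. □

The second lemma, proved in Section 4, says that holding out $m$ points has an effect of order $\sqrt m$.

**LEMMA 3.2.** *Let $pT\ge1$, $q\le m\le M$ and $w\ge1$. For $b=0,1$,*

$$
\nu\left(|X^b_m-X^b|>\frac{\gamma\sqrt m}{\delta}\Big(7\sqrt w+46\,w^{3/2}\sqrt{\tfrac q{pT}}\Big)\right)\le7e^{-w}.
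$$

Balancing these two lemmas at a single value of $m$ is too crude, and simply adding their contributions over geometric scales costs a logarithm. The third lemma avoids this loss by using the gap between the soft margin loss and the misclassification loss.

**LEMMA 3.3.** *Let $q\ge1$, $\sigma\ge0$, $0<a\le1$ and $\epsilon=q(\sigma^2+1/M)$. Let $Q_0,Q_1$ be two laws of a real vector $(X,X_1,\dots,X_M)$, with expectations $E_0,E_1$. Suppose that for all integers $m\in[q,M]$:*

1. *the relative entropy of $(X_m,\dots,X_M)$ under $Q_1$ with respect to $Q_0$ is at most $q/m$;*
2. *$Q_b(|X_m-X|>u\sigma\sqrt m)\le a u^{-4}$ for all $u\ge1$ and $b=0,1$.*

*If $E_1\varphi(X)\le a$, then $Q_0(X\le0)\le E_1\varphi(X)+K(\sqrt{a\epsilon}+\epsilon)$.*

*Proof.* The hypotheses remain true when $\sigma$ or $a$ is increased. Replace $\sigma^2$ by $\sigma^2+1/M$, keeping the value of $\epsilon$, so that $\epsilon=q\sigma^2$ and $\sigma^{-2}\le M$. The claim is trivial if $128\epsilon>1$. Otherwise replace $a$ by $\max\{a,128\epsilon\}$. It now suffices to prove the bound with remainder $K\omega$, where $\omega=\sqrt{a\epsilon}$.

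*Step 1: scales.* Put

$$
m_j=4^j\lceil q/a\rceil,\qquad s_j=\sigma\sqrt{m_j}=2^js_0,\qquad h_j=\sqrt{q/m_j}=\sqrt\epsilon/s_j .
$$

Then $\epsilon/a\le s_0^2\le2\epsilon/a\le1/64$. Let $J$ be the largest index with $s_J\le1/8$. We have $q\le m_j\le M$ for $0\le j\le J$, and $h_J\le16\sqrt\epsilon\le\sqrt{2a}$.

For a bounded random variable $Z$ write

$$
\Delta(Z)=E_0Z-E_1Z,\qquad \|Z\|=(E_0Z^2)^{1/2}+(E_1Z^2)^{1/2}.
$$

Let $g_0,g_1$ be densities of the two laws of $(X_{m_j},\dots,X_M)$. The squared Hellinger distance $\int(\sqrt{g_0}-\sqrt{g_1})^2$ is at most the relative entropy, hence at most $h_j^2$. If $Z$ and an event $A$ are determined by this vector, the Cauchy–Schwarz and triangle inequalities give

$$
|\Delta(Z)|\le h_j\|Z\|,\qquad \sqrt{Q_0(A)}\le\sqrt{Q_1(A)}+h_j. \tag{5}
$$

*Step 2: small margins are rare.* We have $Q_1(X\le3/4)\le4E_1\varphi(X)\le4a$, and $Q_b(|X_{m_J}-X|>1/8)\le a$. Thus $A=\{X_{m_J}\le5/8\}$ satisfies $Q_1(A)\le5a$. By (5), $Q_0(A)\le(\sqrt5+\sqrt2)^2a\le14a$. Hence

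$$
Q_b(X\le1/2)\le15a,\qquad b=0,1. \tag{6}
$$

*Step 3: intermediate losses.* For $0\le\tau\le1/8$, let $\psi_\tau$ equal $1$ on $(-\infty,\tau]$, equal $0$ on $[1/2-\tau,\infty)$, and be linear in between. Let

$$
\kappa(t)=\big(\min\{t,\tfrac12-t\}\big)_+,\qquad k=E_0\kappa(X)+E_1\kappa(X),\qquad Y=\psi_0(X).
$$

Since $\mathbf 1_{\{t\le0\}}+\kappa(t)\le\psi_0(t)\le\varphi(t)-\kappa(t)$ for all $t$,

$$
Q_0(X\le0)-E_1\varphi(X)\le\Delta(Y)-k. \tag{7}
$$

We claim that for all real $t,v$,

$$
|\psi_\tau(t+v)-\psi_0(t)|\le\sqrt{8\tau\kappa(t)}+4(|v|-\tau)_+. \tag{8}
$$

Each of the two functions $t\mapsto\psi_\tau(t\pm\tau)-\psi_0(t)$ vanishes outside $(0,1/2)$, is $2$-Lipschitz, and is bounded by $4\tau$ in absolute value. Its absolute value is therefore at most $\min\{2\kappa(t),4\tau\}\le\sqrt{8\tau\kappa(t)}$. Monotonicity of $\psi_\tau$ gives (8) for $|v|\le\tau$. The general case follows because $\psi_\tau$ is $4$-Lipschitz.

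*Step 4: summing over scales.* For $0\le j\le J$ put

$$
\tau_j=\min\{2^{j/2}s_j,\tfrac18\},\qquad Y_j=\psi_{\tau_j}(X_{m_j}),\qquad d_j=\|Y_j-Y\|.
$$

As $\tau_j\ge s_j$, integrating the tail in hypothesis 2 gives

$$
E_b(|X_{m_j}-X|-\tau_j)_+^2\le \frac{a s_j^4}{3\tau_j^2}.
$$

By (8), it follows that $d_j\le4\sqrt{\tau_jk}+5\sqrt a\,s_j^2/\tau_j$. Moreover,

$$
h_j\sqrt{\tau_j}\le2^{-j/4}\sqrt{\epsilon/s_0}\le2^{-j/4}\sqrt\omega,\qquad
h_j\sqrt a\,\frac{s_j^2}{\tau_j}=\omega\frac{s_j}{\tau_j}\le\omega\,(2^{-j/2}+8s_j).
$$

Since $\sum_{j\le J}8s_j\le2$, we obtain

$$
\sum_{j=0}^Jh_jd_j\le K(\sqrt{\omega k}+\omega). \tag{9}
$$

Now write

$$
\Delta(Y)=\Delta(Y-Y_0)+\sum_{j<J}\Delta(Y_j-Y_{j+1})+\Delta(Y_J).
$$

By (5) and $h_j=2h_{j+1}$, the terms after the first sum to at most

$$
\sum_{j<J}h_j(d_j+d_{j+1})+h_J(d_J+\|Y\|)\le3\sum_{j\le J}h_jd_j+h_J\|Y\|.
$$

By (6), $h_J\|Y\|\le16\sqrt\epsilon\cdot2\sqrt{15a}\le K\omega$.

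For the first term note that $\tau_0=s_0$. Hypothesis 2 gives $E_b(|X_{m_0}-X|-s_0)_+\le as_0/3$, and (6) gives $E_b\sqrt{\kappa(X)}\le\sqrt{15a\,E_b\kappa(X)}$. By (8),

$$
\Delta(Y-Y_0)\le4\sqrt{15\,as_0k}+\tfrac83as_0,\qquad\text{where } as_0\le\sqrt2\,\omega .
$$

Together with (9), this shows that $\Delta(Y)\le K(\sqrt{\omega k}+\omega)\le k+(K^2/4+K)\,\omega$. Substituting in (7) proves the lemma. □

*Proof of Theorem 3.4.* Let $\mathcal E$ be the event that $\mathrm{DLoo}_\delta(F)\le a$ and (4) fails, and suppose that $\mathbb P(\mathcal E)>\eta$. Let $Q_b$ be the law of $(X^b,X^b_1,\dots,X^b_M)$ under $\nu$. Then

$$
Q_0(X\le0)=\mathbb E_\nu R(F),\qquad E_1\varphi(X)=\mathbb E_\nu\,\mathrm{DLoo}_\delta(F)\le a .
$$

Lemma 3.1 gives hypothesis 1 of Lemma 3.3. For $u\ge1$, apply Lemma 3.2 with $w=\ln(7u^4/a)$, which satisfies $1\le w\le6\Lambda u^{2/3}$. This gives hypothesis 2 with

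$$
\sigma=\frac\gamma\delta\left(7(6\Lambda)^{1/2}+46(6\Lambda)^{3/2}\sqrt{\frac q{pT}}\right).
$$

As $M\ge(\ell-r)/2$, the number $\epsilon$ of Lemma 3.3 is at most an absolute multiple of $\varepsilon$. Hence

$$
\mathbb E_\nu[R(F)-\mathrm{DLoo}_\delta(F)]\le K_0(\sqrt{a\varepsilon}+\varepsilon),
$$

where $K_0$ does not depend on the constant in (4). If that constant is $K_0$, this contradicts the definition of $\mathcal E$. □

The last term of (3) is absorbed by the first once $pT\ge q$. This gives the bound announced in the introduction.

**COROLLARY 3.1.** *If $r\le\ell/2$ and $(\ell/r)\ln(e/\eta)\le T\le\infty$, then with probability at least $1-\eta$,*

$$
R(F)\le\mathrm{DLoo}_\delta(F)+K\left(\frac{r\beta}{\ell\delta}+\frac1{\sqrt\ell}\right)\sqrt{\ln\frac e\eta}.
$$

The required number of machines does not depend on $\beta$ or $\delta$. For $r=\ell/2$ it does not depend on $\ell$ either. In particular, $F$ need not be close to $\hat F$.

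Taking $a=1/\ell$ in Theorem 3.4 gives the following.

**COROLLARY 3.2.** *If $r\le\ell/2$, then with probability at least $1-\eta$, either $\mathrm{DLoo}_\delta(\hat F)>1/\ell$ or*

$$
R(\hat F)\le K\left(\frac{\gamma^2}{\delta^2}\ln(e\ell)+\frac1\ell\right)\ln\frac e\eta .
$$

By comparison, the variance-sensitive form of Theorem 3.2 (Nguyen-Cung and Nguyen, 2026b) retains the term $\gamma q/\delta$ however small the error is.

An average of several stable methods is itself a stable method, with the average stability constant. These results therefore also apply to the combinations of SVMs with different kernels in Theorem 5.3 of Evgeniou et al. (2004).

## 4. Stability of Ensembles under Random Deletions

We now prove Lemma 3.2. We need a standard bounded differences inequality for sampling without replacement.

**LEMMA 4.1.** *Let $g$ be a function of the $k$-subsets of a finite set which changes by at most $d$ when one element is exchanged. If $A$ is a uniform $k$-subset, then for all real $\lambda$,*

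$$
\mathbb E\,e^{\lambda(g(A)-\mathbb Eg(A))}\le e^{\lambda^2kd^2/8}.
$$

*Proof.* Reveal the elements of $A$ in random order. Given two candidates for the next element, their transposition matches the possible completions and changes the final set by at most one exchange. Each increment of the Doob martingale thus lies, conditionally, in an interval of length $d$. Apply Hoeffding's lemma $k$ times. □

*Proof of Lemma 3.2.* Put $H=H_m$ and $v=q+w\le2qw$. Let $(\mathbf x,G)=(\mathbf x_0,F)$ if $b=0$, and $(\mathbf x,G)=(\mathbf x_I,F^I)$ if $b=1$. All machines below are evaluated at $\mathbf x$, so that $\delta|X^b_m-X^b|=|F_H-G|$. We decompose

$$
F_H-G=(F_{H_1}-G)+(\hat F_H-\hat F_{H_1})+Z,\qquad Z=(F_H-F_{H_1})-(\hat F_H-\hat F_{H_1}).
$$

*Step 1: the first deletion.* For $T=\infty$ we have $|F_{H_1}-G|\le2\gamma$. For finite $T$ we have $|F_{H_1}-G|\le2\beta n_I/T$, where $n_I$ counts the subsamples containing $I$. Under $\mathbb P$ this count is binomial, so $\mathbb Ee^{n_I}\le e^{2pT}$ and $\mathbb P(n_I>2pT+v)\le e^{-v}$. Outside an event of $\nu$-probability at most $e^{-w}$, therefore,

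$$
|F_{H_1}-G|\le4\gamma+2\beta v/T. \tag{10}
$$

*Step 2: the expected combination.* Condition on the data, $z_0$ and $I$, which fixes $\mathbf x$. Under both $\mathbb P$ and $\nu$, the set $H\setminus\{I\}$ is then a uniform $(m-1)$-subset of $[\ell]\setminus\{I\}$. By symmetry the mean of $\hat F_H$ is exactly $\hat F_{H_1}$. Exchanging one element of $H$ changes $\hat F_H$ by at most $2\beta r/(\ell-m)\le4\gamma$. By Lemma 4.1, outside an event of $\nu$-probability at most $2e^{-w}$,

$$
|\hat F_H-\hat F_{H_1}|\le\gamma\sqrt{8mw}. \tag{11}
$$

If $T=\infty$ then $Z=0$, and (10) and (11) prove the lemma. From now on $T$ is finite.

*Step 3: one machine.* Keep the conditioning of Step 2 and work under $\mathbb P$. For a single ordering $\rho$ put

$$
B'=B(H_1),\qquad B''=B(H),\qquad \xi=f_{B''}-f_{B'},\qquad N=|B'\cap H|.
$$

The common part $A=B'\cap B''$ equals $B'\setminus H$. It has $r-N$ elements, so $|\xi|\le2\beta N$.

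When both $H$ and $\rho$ are random, the law of $(B',B'')$ is invariant under permutations of $[\ell]\setminus\{I\}$. Given $A$, each of $B'\setminus A$ and $B''\setminus A$ is therefore a uniform $N$-subset of $[\ell]\setminus(A\cup\{I\})$. In particular, $f_{B'}$ and $f_{B''}$ have the same conditional mean. Lemma 4.1 and the Cauchy–Schwarz inequality give

$$
\mathbb E[e^{\lambda\xi}\mid A]\le e^{2\lambda^2\beta^2N}.
$$

Let $W=\xi^2/(16\beta^2N)$, with $W=0$ if $N=0$. For $N\geq 1$, average the last inequality over a centered Gaussian $\lambda$ of variance $1/(8\beta^2N)$. This yields $\mathbb Ee^W\le\sqrt2$.

Call $H$ *good* if $\mathbb E_\rho e^W\le e^w$, the expectation being over $\rho$ alone. This property does not involve the actual orderings, and $H$ has the same conditional law under $\nu$ as under $\mathbb P$. By Markov's inequality,

$$
\nu(H\text{ is not good})\le\sqrt2\,e^{-w}. \tag{12}
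$$

*Step 4: averaging the machines.* Fix a good $H$, and put $U=\xi/(4\beta\sqrt w)$ and $\mu=mp$. We claim that

$$
\Gamma(\lambda):=\ln\mathbb E_\rho e^{\lambda(U-\mathbb E_\rho U)}\le5\mu\lambda^2\qquad\text{for }|\lambda|\le1. \tag{13}
$$

The variable $N$ is hypergeometric with mean $r(m-1)/(\ell-1)\le\mu$. Comparison with the binomial law (Hoeffding, 1963, Theorem 4) gives $\mathbb E_\rho e^{sN}\le\exp(\mu(e^s-1))$ for $s\ge0$. Also, for $|\lambda|\le\lambda_0$, the power series of the exponential gives

$$
\Gamma(\lambda)\le\mathbb E_\rho(e^{\lambda U}-1-\lambda U)\le(\lambda/\lambda_0)^2\,\mathbb E_\rho(e^{\lambda_0|U|}-1). \tag{14}
$$

If $\mu\le1$, take $\lambda_0=1$ and use $|U|\le N$. Then (13) follows from $e^{(e-1)\mu}-1\le5\mu$.

If $\mu>1$, use $|\lambda U|\le\frac12(W/w+\lambda^2N)$. Jensen's inequality gives $\mathbb E_\rho e^{W/w}\le e$, so by Cauchy–Schwarz

$$
\mathbb E_\rho e^{|\lambda U|}\le e^{1/2+\mu\lambda^2}\qquad\text{for }|\lambda|\le1 .
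$$

For $|\lambda|\le\lambda_0=\mu^{-1/2}$, (14) now gives $\Gamma(\lambda)\le e^{3/2}\mu\lambda^2$. For $\mu^{-1/2}\le|\lambda|\le1$, Jensen's inequality gives $\Gamma(\lambda)\le2\ln\mathbb E_\rho e^{|\lambda U|}\le3\mu\lambda^2$. This proves (13).

Under $\mathbb P$, given the data, $z_0$ and $\pi$, the variable $Z$ is the average of $T$ independent copies of $\xi-\mathbb E_\rho\xi$. Apply Chernoff's bound with $\lambda=\min\{1,\sqrt{v/(5\mu T)}\}$. For good $H$, the inequality

$$
|Z|\le8\beta\sqrt w\left(\sqrt{\frac{5\mu v}T}+\frac vT\right) \tag{15}
$$

fails with conditional probability at most $2e^{-v}$. The $\nu$-probability that $H$ is good and (15) fails is thus at most $2e^{-w}$.

*Step 5: conclusion.* The exceptional events for (10), (11), (12) and (15) have total $\nu$-probability at most $7e^{-w}$. Since $m\ge q$ and $pT\ge1$,

$$
\frac{\beta q}T\le\beta\sqrt{\frac{\mu q}T}=\gamma\sqrt m\sqrt{\frac q{pT}} .
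$$

Using $v\le2qw$, the right-hand sides of (10), (11) and (15) add up to at most

$$
\gamma\sqrt m\left((4+\sqrt8)\sqrt w+(4+8\sqrt{10}+16)\,w^{3/2}\sqrt{\frac q{pT}}\right),
$$

which proves the lemma. □

The machine $G$ appears only in Step 1, and that step remains valid for $b=1$ with $F$ in place of $F^I$. Theorems 3.3 and 3.4 therefore also hold with the empirical soft margin error in place of $\mathrm{DLoo}_\delta(F)$.

## 5. Lower Bounds for Ensembles and Single Machines

Write $g=\gamma/\delta$, and interpret $q/0$ as $\infty$. Taking the better of (1) and (3), we find that for every $1\le r\le\ell$, with probability at least $1-\eta$,

$$
R(\hat F)-\mathrm{DLoo}_\delta(\hat F)\le K\min\left\{1,\ \sqrt{\frac q\ell}+g\sqrt q+\min\Big\{gq,\sqrt{\frac q{\ell-r}}\Big\}\right\}. \tag{16}
$$

We now show that all three terms are needed.

**THEOREM 5.1.** *There are absolute constants $c,K>0$ with the following property. Let $\ell\ge16$ be even, $1\le r\le\ell$, $\beta,\delta>0$ and $K\ln\ell\le q\le\ell$. Then there are a distribution and a base method, $\beta$-stable at every size, such that with probability greater than $\eta$,*

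$$
R(\hat F)-\mathrm{DLoo}_\delta(\hat F)\ge c\min\left\{1,\ \sqrt{\frac q\ell}+\frac{g\sqrt q}{\ln\ell}+\min\Big\{gq,\sqrt{\frac q{\ell-r}}\Big\}\right\}.
$$

*Proof.* It suffices to attain each of the three terms, truncated at $1$, up to a constant factor. Let $S_n$ be a sum of $n$ independent uniform signs, and let

$$
\Phi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t).
$$

This function is convex. On $[0,3/4]$ it satisfies $\Phi(t)\le t^2$ and $\Phi'(t)\le\min\{2t,1\}$. For $n\ge8$ and $0\le t\le1/2$,

$$
\frac{e^{-n\Phi(t)-2}}{n+1}\le\mathbb P(S_n\ge nt)\le e^{-n\Phi(t)}. \tag{17}
$$

The upper bound is Chernoff's. The lower bound follows from the estimate $\mathbb P(S_n=nt')\ge e^{-n\Phi(t')}/(n+1)$ of the method of types (Cover and Thomas, 2006), applied to an attainable $t'\in[t,t+2/n]$.

*The first term.* Let $f_B\equiv\delta$ and let the labels be uniform signs. The deviation equals $\frac1{2\ell}\sum_iy_i$. By (17) with $t=\frac12\sqrt{q/\ell}$, it is at least $\frac14\sqrt{q/\ell}$ with probability at least $e^{-q/4-2}/(\ell+1)>\eta$.

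*The second term.* Put

$$
d=\lfloor q/\ln(2\ell)\rfloor,\qquad \lambda=4\sqrt{d\ln\ell},\qquad \zeta=\frac{\gamma d}{2\lambda}.
$$

Let $\mathbf x$ be uniform on $\{-1,1\}^d$ and let $y=1$. With $[\,\cdot\,]_1$ denoting truncation to $[-1,1]$, define the $\beta$-stable method

$$
f_B(\mathbf x)=-\zeta-\beta\sum_{j\in B}\big[\langle\mathbf x_j,\mathbf x\rangle/\lambda\big]_1 .
$$

The event $\sum_{j=1}^\ell\mathbf x_j=0$ has probability at least $(2\ell)^{-d/2}\ge e^{-q/2}$. Given this event, for $i\ne j$ the product $\langle\mathbf x_i,\mathbf x_j\rangle$ is a sum of $d$ independent signs. Its mean has absolute value $d/(\ell-1)\le\lambda/4$. By Hoeffding's inequality and a union bound, all these products lie in $[-\lambda,\lambda]$ with conditional probability at least $1-\ell^{-5/2}\ge1/2$.

Both events hold with probability at least $\frac12e^{-q/2}>\eta$. When they do, for every $i$,

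$$
\hat F^i(\mathbf x_i)=-\zeta-\frac\gamma\lambda\sum_{j\ne i}\langle\mathbf x_j,\mathbf x_i\rangle=-\zeta+\frac{\gamma d}\lambda=\zeta .
$$

At a test point, Hoeffding's inequality shows that no truncation occurs except with probability $2\ell^{-7}$, and then $\hat F(\mathbf x)=-\zeta<0$. The deviation is therefore at least

$$
\min\{1,\zeta/\delta\}-2\ell^{-7},\qquad\text{where }\ \frac\zeta\delta\ge\frac{g\sqrt q}{16\ln\ell}.
$$

This suffices when $\zeta/\delta\ge4\ell^{-7}$. Otherwise the first term dominates the second.

*The third term.* Here we adapt the device of Dewasurendra (2026), in which a stable algorithm reacts to one extreme feature among many. Put

$$
t=\frac1{30}\min\left\{1,\ gq,\ \sqrt{\frac q{\ell-r}}\right\}.
$$

If $t^2<q/\ell$, the first construction suffices. Assume then that $t^2\ge q/\ell$, which forces $r\ge\ell/2$. Let

$$
s=2\sqrt{\ell-r}+1+\frac{4\delta}\beta,\qquad \theta=rt-s .
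$$

Since $\delta/\beta\le1/g$, the definition of $t$ gives $s\le7q/(30t)\le rt$. Thus $0\le\theta\le rt$. By convexity,

$$
r\Phi(\theta/r)\ge r\Phi(t)-2ts\ge\ell\Phi(t)-(\ell-r)t^2-2ts\ge\ell\Phi(t)-\frac q2. \tag{18}
$$

Put $\alpha=e^{-r\Phi(\theta/r)}$ and $d=\lceil1/(8\alpha)\rceil$. Let $\mathbf x=(x^1,\dots,x^d)$ be uniform on $\{-1,1\}^d$ and let $y=1$. With $S^k(B)=\sum_{j\in B}x_j^k$, define

$$
f_B(\mathbf x)=-\delta+\max_{k:\,x^k=1}\min\big\{4\delta,\ \beta(S^k(B)-\theta)_+\big\},
$$

where an empty maximum is $0$. This method is $\beta$-stable and takes values in $[-\delta,3\delta]$.

Let $\mathcal E_k$ be the event that the following two conditions hold:

- $S^k([\ell])\ge\ell t$;
- fewer than a quarter of the $r$-subsets $B$ have $S^{k'}(B)>\theta$ for some $k'\ne k$.

The two conditions are independent. The expected fraction in the second is at most $(d-1)\alpha<1/8$, so that condition has probability at least $1/2$.

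On $\mathcal E_k$, the sum $S^k(B)$ over a uniform $r$-subset has mean at least $rt$ and variance at most $\ell-r$. By Chebyshev's inequality, at least three quarters of the subsets satisfy

$$
S^k(B)\ge rt-2\sqrt{\ell-r}=\theta+1+4\delta/\beta. \tag{19}
$$

In particular the events $\mathcal E_k$ are disjoint. By (17) and (18), their union has probability at least

$$
\frac d2\cdot\frac{e^{-\ell\Phi(t)-2}}{\ell+1}\ge\frac{e^{-q/2-2}}{16(\ell+1)}>\eta .
$$

On $\mathcal E_k$, every $\mathbf x$ with $x^k=-1$ has $\hat F(\mathbf x)<0$, so $R(\hat F)\ge1/2$. By (19), every training point with $x_i^k=1$ has $\hat F^i(\mathbf x_i)\ge2\delta$, so $\mathrm{DLoo}_\delta(\hat F)\le(1-t)/2$. The deviation is at least $t/2$. □

When $r=\ell$ the ensemble is a single machine and $\gamma=\beta$. We obtain the following comparison.

**COROLLARY 5.1.** *Let $\ell$ and $q$ be as in Theorem 5.1, and let $g=\gamma/\delta\ge\ell^{-1/2}$. Some single machine of stability $\gamma$ has deviation at least $c\min\{1,gq\}$ with probability greater than $\eta$. Every ensemble with $r\beta/\ell=\gamma$, $r\le\ell/2$ and $T\ge q\ell/r$ has deviation at most $Kg\sqrt q$ with probability at least $1-\eta$.*

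Thus Theorem 3.3 cannot be derived from the uniform stability of the ensemble alone. The comparison concerns the reliability of the leave-one-out estimate, and says nothing about which of the two machines has the smaller error.

## 6. Conclusions

For subsampled ensembles of stable machines with $r\le\ell/2$, the excess of the generalization error over the det-leave-one-out error has a sub-Gaussian upper tail at scale $r\beta/(\ell\delta)+\ell^{-1/2}$. The stability term is smaller by a factor $\sqrt\ell$ than that of Evgeniou et al. (2004), and by a factor $\sqrt{\ln(1/\eta)}$ than the optimal one for general stable algorithms. The same bound holds for finite ensembles of moderate size.

Some questions remain. The constants in our proof are large, and we have not tried to optimize them. The bounds (16) and Theorem 5.1 differ by a factor $\ln\ell$ in one term, and we do not claim that the dependence on $T$, or on $a$ in Theorem 3.4, is optimal. Finally, Section 4 relies on sampling without replacement, so our results do not cover bootstrap samples with repeated points.
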